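\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Q}{\mathcal{Q}_1}

\title{Split-Merge without Peeling:\\ A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Split-Merge algorithm of Liu, Song, and Xia finds a dominant eigenvector of a symmetric positive semidefinite matrix $A$ by minimizing the Auchmuty difference. Their main theorem states that the iterates converge to a global minimizer whenever the starting point is not orthogonal to the dominant eigenspace. Its proof suppresses the other eigenspaces one after another. We prove the same theorem from one application of the Cauchy--Schwarz inequality. Each iteration consists of a shifted step and a power step. In the seminorm induced by $A$, the shifted step does not increase the relative error, and the power step contracts it. The argument also gives a global linear rate, valid from the first iteration.
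\end{abstract}

\section{Introduction}

Principal component analysis, spectral clustering, and low-rank approximation all call for a dominant eigenvector of a symmetric positive semidefinite (PSD) matrix $A$. Such a vector maximizes the Rayleigh quotient. Suitably scaled, it also minimizes the Auchmuty difference~\cite{auchmuty}:
\begin{equation}\label{eq:f}
 \min_{x\in\mathbb R^n}\ f(x):=\|x\|^2-(x^TAx)^{1/2}.
\end{equation}

\paragraph{Power and Gradient Iterations.}
A power step multiplies the tangent of the angle to the dominant eigenspace by at most the ratio of the two largest distinct eigenvalues~\cite{parlett}. Gradient steps for the Rayleigh quotient are shifted power steps. With exact line search, they satisfy the angle estimates of Knyazev and Skorokhodov~\cite{ks} and of Neymeyr, Ovtchinnikov, and Zhou~\cite{noz}. With long steps, they may oscillate forever, as Lu, Diakonikolas, and Wang~\cite{ldw} have shown. The choice of shift therefore matters for convergence.

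\paragraph{Difference-based Methods.}
Liu, Song, and Xia~\cite{lsx} derived the Split-Merge algorithm from \eqref{eq:f} by majorization-minimization, and Liu and Xia~\cite{lx} extended it to generalized eigenvalue problems. Its convergence to a global minimizer is \cite[Theorem~5.8]{lsx}. The proof given there, the only one we know, follows the spectral coordinates individually. It shows that the first sub-dominant block decays, passes this decay to the next block under two smallness conditions, and inducts over the spectrum to reach an iteration at which all blocks are small \cite[Lemmas~5.3, 5.5, and~5.7]{lsx}. A backward argument with recursively defined constants then shows that they remain small.

\medskip
This paper follows a single norm of the error instead, with the following results.
\begin{itemize}
\item \textit{Global Optimality from One Inequality.} We prove \cite[Theorem~5.8]{lsx} with the same hypothesis and the same limit, allowing singular matrices and repeated eigenvalues. Lemma~\ref{lem:key} replaces the three lemmas and the backward argument.
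\item \textit{A Global Linear Rate.} The same proof shows that every iteration contracts the relative error by a factor no larger than the ratio of the two largest distinct eigenvalues.
\item \textit{A Deterministic Guarantee for Gradient Descent.} Independently of the above, we give a short proof of the companion result \cite[Theorem~3.3]{lsx} and identify its exceptional null set.
\end{itemize}
No cited result is needed in the proofs. From~\cite{lsx} we borrow the factored form of the update and the identity that determines the limiting length of the iterates, and we rederive both. Our treatment of the power step is the classical one~\cite{parlett}.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:alg} recalls the algorithm. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:gd} treats gradient descent, and Section~\ref{sec:end} concludes.

\medskip
\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$. The seminorm $\|x\|_A=(x^TAx)^{1/2}$ vanishes exactly when $Ax=0$, so it is a norm on the range of $A$.

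\section{Preliminaries}\label{sec:pre}

Let $A\in\mathbb R^{n\times n}$ be a nonzero symmetric PSD matrix with largest eigenvalue $\lambda_1$. Let $\Q$ be the corresponding eigenspace and $P$ the orthogonal projector onto it. Write the largest eigenvalue below $\lambda_1$ as $\kappa\lambda_1$, with $\kappa=0$ if there is none. Then $0\le\kappa<1$, and diagonalizing $A$ gives
\begin{equation}\label{eq:spectral}
 M:=\lambda_1A-A^2\succeq0,
 \qquad\text{and}\qquad
 \|Ay\|_A\le\kappa\lambda_1\|y\|_A\quad\text{for all } y\perp\Q .
\end{equation}
Moreover, $f(x)\ge\|x\|^2-\sqrt{\lambda_1}\,\|x\|\ge-\lambda_1/4$, with equality for every $x\in\Q$ of length $\sqrt{\lambda_1}/2$. Each such vector is thus a global minimizer of $f$.

\section{The Split-Merge Algorithm}\label{sec:alg}

Fix a safeguard $\epsilon_\sigma\in(0,1)$. Given $x_k$ with $\|x_k\|_A>0$, the algorithm of~\cite{lsx} computes
\begin{gather*}
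 \mu_k=2\|x_k\|_A,\qquad
 \alpha_k=\frac{x_k^TA^2x_k}{x_k^TAx_k},\qquad
 r_k=A^2x_k-\alpha_kAx_k,\qquad
 \gamma_k=\frac{\|r_k\|^2}{(Ax_k)^Tr_k},\\
 \rho_k=\max\Big\{1,\ \frac{\alpha_k}{\mu_k},\ \frac{\gamma_k}{\mu_k(1-\epsilon_\sigma)}\Big\},\qquad
 \sigma_k=1-\frac{\gamma_k}{\rho_k\mu_k},\qquad
 \omega_k=\frac1{\mu_k^2\sigma_k\rho_k},
\end{gather*}
and sets $x_{k+1}=(1/\mu_k-\alpha_k\omega_k)Ax_k+\omega_kA^2x_k$. Its stopping test only truncates the sequence, so we omit the test and put $\gamma_k=0$ if $r_k=0$; see Remark~\ref{rem:stop}.

Let $z_k=Ax_k-\alpha_kx_k$, so that $r_k=Az_k$. The definition of $\alpha_k$ gives
\begin{equation}\label{eq:orth}
 x_k^Tr_k=x_k^TAz_k=0,\qquad
 (Ax_k)^Tr_k=(z_k+\alpha_kx_k)^TAz_k=\|z_k\|_A^2 .
\end{equation}
Hence $\gamma_k$ is well defined and nonnegative, and $\|r_k\|^2=\gamma_k\|z_k\|_A^2$. The choice of $\rho_k$ ensures $\rho_k\mu_k>\gamma_k$ and $\rho_k\mu_k\ge\alpha_k$. In particular, $\sigma_k>0$ and $\omega_k>0$. Since $1/(\mu_k\omega_k)=\rho_k\mu_k-\gamma_k$, the update can be written as
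\begin{equation}\label{eq:update}
 x_{k+1}=\frac{Ax_k}{\mu_k}+\omega_kr_k=\omega_kA(A-\tau_kI)x_k,
 \qquad \tau_k:=\alpha_k+\gamma_k-\rho_k\mu_k .
\end{equation}
The two lower bounds on $\rho_k\mu_k$, together with $x_k^TMx_k\ge0$, say that
\begin{equation}\label{eq:tau}
 \tau_k<\alpha_k\le\lambda_1\qquad\text{and}\qquad\tau_k\le\gamma_k .
\end{equation}

\section{Global Optimality and Linear Convergence of Split-Merge}\label{sec:main}

We work under the initial condition of~\cite{lsx}.

\begin{assumption}\label{ass}
The starting point satisfies $Px_0\ne0$.
\end{assumption}

Set $q_1=Px_0/\|Px_0\|$ and $x^*=\sqrt{\lambda_1}\,q_1/2$. The following lemma shows that the shifted step stretches the current iterate by no more than it stretches $q_1$.

\begin{lemma}[Stability of the Shifted Step]\label{lem:key}
If $\|x_k\|_A>0$, then
\[
 \|(A-\tau_kI)x_k\|_A\le(\lambda_1-\tau_k)\,\|x_k\|_A .
\]
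\end{lemma}

\begin{proof}
Drop the index $k$. By \eqref{eq:orth} and \eqref{eq:tau}, the PSD matrix $M=\lambda_1A-A^2$ satisfies
\begin{gather*}
 x^TMx=(\lambda_1-\alpha)\|x\|_A^2,\qquad x^TMz=-\|z\|_A^2,\\
 z^TMz=(\lambda_1-\gamma)\|z\|_A^2\le(\lambda_1-\tau)\|z\|_A^2 .
\end{gather*}
The Cauchy--Schwarz inequality $(x^TMz)^2\le(x^TMx)(z^TMz)$ therefore gives
\[
 \|z\|_A^2\le(\lambda_1-\alpha)(\lambda_1-\tau)\|x\|_A^2 ,
\]
a bound that is trivial when $\|z\|_A=0$. Now $(A-\tau I)x=(\alpha-\tau)x+z$, where $x^TAz=0$ and $0<\alpha-\tau\le\lambda_1-\tau$. Hence
\begin{align*}
 \|(A-\tau I)x\|_A^2&=(\alpha-\tau)^2\|x\|_A^2+\|z\|_A^2\\
 &\le\big[(\alpha-\tau)+(\lambda_1-\alpha)\big](\lambda_1-\tau)\|x\|_A^2
 =(\lambda_1-\tau)^2\|x\|_A^2 .\qedhere
\end{align*}
\end{proof}

With the shifted step under control, the power step supplies the contraction.

\begin{theorem}[Linear Convergence to the Global Minimizer]\label{thm:main}
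Under Assumption~\ref{ass}, the Split-Merge iterates are well defined and converge to the global minimizer $x^*=\sqrt{\lambda_1}\,q_1/2$ of $f$. More precisely, for every $k\ge0$,
\begin{equation}\label{eq:form}
 x_k=c_k(q_1+e_k)\qquad\text{with } c_k>0\text{ and } e_k\perp\Q,
\end{equation}
and the relative errors satisfy $\|e_{k+1}\|_A\le\kappa\|e_k\|_A$.
\end{theorem}

\begin{proof}
Assumption~\ref{ass} gives \eqref{eq:form} for $k=0$. Suppose that \eqref{eq:form} holds for some $k$. Then $\|x_k\|_A>0$, so $x_{k+1}$ is defined. The matrix $S=(A-\tau_kI)/(\lambda_1-\tau_k)$ fixes $q_1$ and maps $\Q^\perp$ into itself. By Lemma~\ref{lem:key},
\[
 \lambda_1+\|Se_k\|_A^2=\|S(q_1+e_k)\|_A^2\le\|q_1+e_k\|_A^2=\lambda_1+\|e_k\|_A^2 .
\]
By \eqref{eq:update}, the next iterate has the form \eqref{eq:form} with
\[
 c_{k+1}=\omega_k\lambda_1(\lambda_1-\tau_k)c_k>0,\qquad e_{k+1}=ASe_k/\lambda_1 .
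\]
Thus \eqref{eq:spectral} yields $\|e_{k+1}\|_A\le\kappa\|Se_k\|_A\le\kappa\|e_k\|_A$, which completes the induction. For $k\ge1$, the vector $e_k$ lies in the range of $A$, where $\|\cdot\|_A$ is a norm. Therefore $e_k\to0$.

Finally, $x_k^Tr_k=0$ and \eqref{eq:update} give $x_k^Tx_{k+1}=\|x_k\|_A/2$. Dividing by $c_k$, we obtain
\[
 c_{k+1}\,(1+e_k^Te_{k+1})=\tfrac12\|q_1+e_k\|_A .
\]
Hence $c_k\to\|q_1\|_A/2=\sqrt{\lambda_1}/2$, and $x_k\to x^*$.
\end{proof}

\begin{remark}[Exact Termination]\label{rem:stop}
If $r_k=0$, then $Ax_k=c_k(\lambda_1q_1+Ae_k)$ is an eigenvector that is not orthogonal to $q_1$. It lies in $\Q$, so $Ae_k=0$ and $x_{k+1}=Ax_k/\mu_k=x^*$. Our convention for $\gamma_k$ thus continues a terminated run by the constant sequence $x^*$.
\end{remark}

\begin{remark}[Why No Peeling Is Needed]
A single spectral coordinate of $e_k$ need not decrease. For $\lambda_1=1$ and $\tau_k=0.9$, a coordinate at the eigenvalue $0.45$ is multiplied by $-2.025$. This is the difficulty that a coordinatewise proof must overcome. The shift, however, is applied only to the vector from which it was computed, and that vector determines a $2\times2$ problem. When $r_k\neq0$, the numbers $\alpha_k$ and $\gamma_k$ are the diagonal entries of the Lanczos matrix of $A$ on $\operatorname{span}\{x_k,Ax_k\}$, taken in the inner product $x^TAy$. Our Cauchy--Schwarz step expresses the classical fact~\cite{parlett} that its eigenvalues, the Ritz values, are at most $\lambda_1$.
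\end{remark}

\section{Global Optimality of Gradient Descent}\label{sec:gd}

The proof of the main theorem is now complete. For gradient descent on \eqref{eq:f}, the other global result of~\cite{lsx}, we keep the descent inequality and the projected recurrence used there. The new observation is that the multiplier in this recurrence is always positive, which makes the measure-theoretic argument unnecessary.

\begin{theorem}[Deterministic Convergence of Gradient Descent]\label{thm:gd}
Let $\eta\in(0,1)$ and $f(x_0)<0$. Under Assumption~\ref{ass}, the iterates $x_{k+1}=x_k-\eta\nabla f(x_k)$ are well defined and converge to $x^*$.
\end{theorem}

\begin{proof}
If $f(x)<0$, then $\|x\|^2<\|x\|_A\le\sqrt{\lambda_1}\|x\|$. Hence
\begin{equation}\label{eq:level}
 \|x\|<\sqrt{\lambda_1},\qquad 0<\|x\|_A<\lambda_1,
\end{equation}
and $\nabla f(x)=2x-Ax/\|x\|_A$ exists. For every $y$, the Cauchy--Schwarz inequality gives
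\[
 f(y)\le\|y\|^2-\frac{y^TAx}{\|x\|_A}=f(x)+\nabla f(x)^T(y-x)+\|y-x\|^2 .
\]
By induction, $f(x_{k+1})\le f(x_k)-\eta(1-\eta)\|\nabla f(x_k)\|^2<0$ for all $k$. So \eqref{eq:level} holds along the sequence, $f(x_k)\to-\lambda/4$ for some $\lambda\in(0,\lambda_1]$, and $\nabla f(x_k)\to0$. Consequently,
\[
 \|x_k\|^2=x_k^T\nabla f(x_k)-f(x_k)\to\frac\lambda4,\qquad
 \|x_k\|_A=x_k^T\nabla f(x_k)-2f(x_k)\to\frac\lambda2 .
\]
Projecting the update onto $\Q$ gives $Px_k=c_kq_1$ with $c_0>0$ and $c_{k+1}=\nu_kc_k$, where, by \eqref{eq:level},
\[
 \nu_k=1-2\eta+\eta\lambda_1/\|x_k\|_A>1-\eta>0 .
\]
The sequence $c_k$ is positive and bounded, so $\lim\nu_k=1+2\eta(\lambda_1/\lambda-1)$ cannot exceed $1$. Thus $\lambda=\lambda_1$, and
\[
 (1-\kappa)\lambda_1\|x_k-c_kq_1\|^2\le\lambda_1\|x_k\|^2-\|x_k\|_A^2\to0 .
\]
Since $c_k>0$ and $\|x_k\|\to\sqrt{\lambda_1}/2$, it follows that $x_k\to x^*$.
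\end{proof}

If $Px_0=0$, then $Px_k=0$ for all $k$. Among starting points with $f(x_0)<0$, convergence to a dominant eigenvector therefore fails exactly on $\Q^\perp$. This subspace has Lebesgue measure zero, which recovers the almost sure statement of \cite[Theorem~3.3]{lsx}.

\section{Conclusion}\label{sec:end}

The safeguard in Split-Merge keeps the shift at or below both $\alpha_k$ and $\gamma_k$. This makes the shifted step harmless in the $A$-seminorm, and global convergence then follows as it does for the power method. The factor $\kappa$ is a worst-case bound for an iteration that uses two matrix-vector products, so it does not explain the speed-ups observed in~\cite{lsx}. Quantifying what the shifted step gains over several iterations is a natural next question.

\end{document}
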